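# Universal ghost tasks for parametrized Gaussian Processes solving linear differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghost tasking, due to Moser, Albert and Ranftl, makes a full row-rank system of linear differential equations parametrizable by attaching at most two auxiliary outputs. The recent proof of Stafford's conjecture lowers this number to one for polynomial and rational coefficients. In both results the coupling column is chosen after the system, and it can fail when a physical parameter changes. We reverse this order. We give a closed formula for one column that works simultaneously for all full row-rank systems with polynomial coefficients, given only the number of variables, the number of equations and a degree bound. For rational coefficients we give such a column containing no derivatives. For nondegenerate systems with analytic coefficients, a column of Gaussian Process sample paths works almost surely, for all parameter values and without creating poles. We also remove the rank hypothesis and determine the exact number of ghost tasks needed to make any system projective.

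**Highlights**

- One explicit ghost column serves all full row-rank systems of bounded degree
- The resulting parametrization has no exceptional parameter values
- A sampled column of order zero serves nondegenerate analytic systems
- Without a rank hypothesis, the number of ghost tasks is the projective dimension capped at two

## 1. Introduction

A Gaussian Process (GP) satisfies a linear system $R\xi=0$ exactly if it is obtained from a latent process through an operator matrix $Q$ with $RQ=0$. For most physical systems no such $Q$ reaches all solutions. Ghost tasking [1] therefore passes to a larger system $R\xi=\Lambda\xi_{GT}$, parametrizes it, and then constrains the auxiliary output $\xi_{GT}$ to vanish. In an inverse problem $R$ is only partly known, so the matrix $\Lambda$ should be valid for every candidate system. This paper constructs such matrices.

### 1.1 Related Work

Moser, Albert and Ranftl [1] place the GP constructions of Raissi et al. [4] and Lange-Hegermann [5] in a common framework. Their main theorem concerns a full row-rank matrix $R$ with polynomial, rational or meromorphic coefficients. It states that some $\Lambda$ with at most two columns makes the module presented by $(R,-\Lambda)$ stably free. The proof combines Serre's reduction [6] with Stafford's two-generator theorem [3, 7]. Outside the holonomic case they find $\Lambda$ by trial, and they warn that their computer algebra checks cover only generic parameter values.

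The closest later work is that of Albert, Moser and Philipp [2]. They prove Stafford's conjecture: for each nonzero element $a$ of the Weyl algebra $A_n$ there is an $f$ with $aA_n+faA_n=A_n$. Hence finitely generated torsion modules are cyclic, and one ghost task suffices. They also state extensions to smooth affine varieties and simple filtered algebras. Their $f$ is a power of a linear form $\ell$ adapted to $a$. No such power works for all $a$ of bounded degree, as $a=\ell$ shows.

Related classical results are the cyclic vector theorem for ordinary differential equations (see Katz [8]) and Kolchin's primitive element theorem for differential fields [9]. Gromov [10, §2.3.8] proved that generic underdetermined operators have differential right inverses. There all coefficients are generic, whereas here $R$ is prescribed.

### 1.2 Contribution

Our results are as follows.

1. We give a closed formula for a ghost column that is valid for every full row-rank system of bounded degree (Theorem 3.3). For rational coefficients it has order zero.
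2. For nondegenerate analytic families, we show that a random column of order zero gives a parametrization without poles in the variables or the parameters (Theorem 3.5).
3. We show that exactly $c+1$ columns are needed to serve all polynomial systems of bounded degree and corank at most $c$ (Proposition 3.6). We deduce a parametrization with few latent functions that is regular in the parameters (Corollary 3.7).
4. For a single system of any rank, we determine the least number of ghost tasks (Proposition 3.8).

The proof of the first result follows the strategy of [2]: restrict to a hypersurface, then apply Gabber's theorem. The new ingredient is a hypersurface that is noncharacteristic for all operators of bounded degree at once. In the polynomial case it comes from a Weyl algebra version of Nagata's substitution for Noether normalization [14]. The second result adapts the differentiation trick behind Kolchin's theorem to local rings of a jet space.

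Section 2 collects background, and Section 3 contains the results and proofs. Section 4 revisits the three systems of [1], and Section 5 discusses limitations.

## 2. Background

### 2.1 Systems and parametrized Gaussian Processes

Let $\mathcal O$ be a commutative $\mathbb Q$-algebra with commuting derivations $\partial_1,\dots,\partial_n$, $n\ge1$, and elements $x_j$ such that $\partial_i(x_j)=\delta_{ij}$. The ring $\mathcal O\langle\partial\rangle$ consists of finite sums $\sum_\beta\partial^\beta a_\beta$, with $\partial_ia=a\partial_i+\partial_i(a)$. The *coefficients* of an operator are the $a_\beta\in\mathcal O$, always taken on the right.

The three coefficient classes of [1] give the rings
$$A_n=k[x]\langle\partial\rangle,\qquad B_n=k(x)\langle\partial\rangle,\qquad \mathcal M\langle\partial\rangle .$$
Here $k$ is a field of characteristic zero, and $\mathcal M$ is the field of meromorphic functions on a connected open subset $\Omega$ of $\mathbb R^n$ or $\mathbb C^n$. These rings are Noetherian domains, and ranks are taken over their skew fields of fractions.

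The *degree* of an element of $A_n$ is its total degree in $x$ and $\partial$. A matrix over $A_n$ has degree at most $d$ if all its entries do. A matrix over $B_n$ has degree at most $d$ if it equals $R_0g^{-1}$, with $R_0$ of degree at most $d$ over $A_n$ and $0\neq g\in k[x]$.

For $D=\mathcal O\langle\partial\rangle$, $R\in D^{q\times p}$ and $\Lambda\in D^{q\times m}$, put $P=(R,-\Lambda)$. We use the left modules
$$M=D^{1\times p}/D^{1\times q}R,\qquad E=D^{1\times(p+m)}/D^{1\times q}P$$
and the right modules
$$N=D^q/RD^p,\qquad C=D^q/PD^{p+m}.$$
The unit columns are $e_1,\dots,e_q$. Over the three rings above, $R$ has full row rank exactly when $N$ is torsion.

**Definition 2.1.** The matrix $\Lambda$ is *valid* for $R$ if $C=0$, that is, if $PS=\mathbb I_q$ for some matrix $S$ over $D$.

**Lemma 2.1.** *The following are equivalent: $E$ is projective; $C$ is projective; $PSP=P$ for some $S$. In that case $Q=\mathbb I-SP$ satisfies $\ker_{\mathcal F}P=\operatorname{im}_{\mathcal F}Q$ for every left $D$-module $\mathcal F$. If $\Lambda$ is valid, then $E$ is stably free.*

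*Proof.* A map of free modules has projective cokernel exactly when its image is a direct summand, that is, when it has a generalized inverse. The condition $PSP=P$ is the same for rows and columns. It gives $PQ=0$, and $P\eta=0$ gives $\eta=Q\eta$. If $PS=\mathbb I_q$, then $E\oplus D^{1\times q}\cong D^{1\times(p+m)}$. ∎

Applying $Q$ to a latent GP with smooth paths therefore gives a GP that solves the embedded system wherever the coefficients are regular. The solutions with $\xi_{GT}=0$ are precisely those of $R\xi=0$.

### 2.2 Filtered modules

Assume that $\mathcal O$ is Noetherian. Filter $D$ by giving $\mathcal O$ weight zero and $\partial_i$ a positive integer weight $w_i$. Unless stated otherwise, all $w_i$ equal one. Then $\operatorname{gr}D=\mathcal O[\zeta_1,\dots,\zeta_n]$, and $\sigma(a)$ denotes the principal symbol of $a$.

An exhaustive filtration of a module $C$, bounded below, is *good* if $\operatorname{gr}C$ is finitely generated. Submodules inherit good filtrations, and the ideal $J(C)=\sqrt{\operatorname{Ann}\operatorname{gr}C}$ does not depend on the good filtration [11, Appendix D].

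**Theorem 2.2** (Gabber [12]). *For a finitely generated $D$-module $C$, the ideal $J(C)$ is closed under the Poisson bracket.*

The same holds for each minimal prime $\mathfrak P$ over $J(C)$. Indeed, for $u,v\in\mathfrak P$ choose $s\notin\mathfrak P$ with $su,sv\in J(C)$, and note that $\{su,sv\}\equiv s^2\{u,v\}$ modulo $\mathfrak P$.

The next lemma is a form of Kashiwara's theorem on noncharacteristic restriction [13]. A version is proved by a length comparison in [2, §4]. We include a proof along the same lines for the coefficient rings we need.

**Lemma 2.3.** *Let $t\in\mathcal O$ satisfy $\partial_1(t)=1$ and $\partial_j(t)=0$ for $j>1$. Let $C$ be a right module with a good filtration. Suppose that $G=\operatorname{gr}C$ is annihilated by a homogeneous polynomial $\sigma$ for which $\sigma(1,0,\dots,0)$ is a unit of $\mathcal O$. If $Ct=C$, then $Gt=G$.*

*Proof.* The element $t$ is central in $D'=\mathcal O\langle\partial_2,\dots,\partial_n\rangle$. By the hypothesis on $\sigma$, the module $G$ is finitely generated over $T=\operatorname{gr}D'$. So $C$ is a Noetherian $D'$-module, and its surjective endomorphism $t$ is injective.

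The Rees module $\widetilde C=\bigoplus_jC_jh^j$ is finitely generated over the Rees ring of $D'$. Since $Ct=C$, each element of $H=\widetilde C/\widetilde Ct$ is killed by a power of the central element $h$. Hence $h$ is nilpotent on $H$. The snake lemma, applied to $t$ on $0\to\widetilde C\xrightarrow{h}\widetilde C\to G\to0$, gives
$$\ker(t|_G)\cong\ker(h|_H),\qquad G/Gt\cong H/Hh .$$
For each $i\ge0$, multiplication by $h^i$ on $\ker h^{i+1}\subseteq H$ induces an isomorphism of $T$-modules
$$\frac{\ker h^{i+1}+Hh}{\ker h^{i}+Hh}\;\cong\;\frac{\ker h\cap Hh^i}{\ker h\cap Hh^{i+1}} .$$
Thus the kernel and cokernel of $t$ on $G$ have finite filtrations with the same factors.

Suppose $G\ne Gt$, and let $\mathfrak p$ be minimal in the support of $G/Gt$ over $T$. The quantity
$$\chi=\operatorname{length}(\operatorname{coker}t)-\operatorname{length}(\ker t)$$
is then defined on $G_{\mathfrak p}$ and equals zero. It is additive along a prime filtration of $G_{\mathfrak p}$, and it vanishes on the residue field. On any other factor $T_{\mathfrak p}/\mathfrak q$ it is positive, since $t\in\mathfrak p$ and, by minimality, $t\notin\mathfrak q$. So $G_{\mathfrak p}$ is nonzero of finite length, and a power of $t$ kills it.

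Consequently some minimal prime $\mathfrak P$ over $J(C)$ contains $t$. It also contains $\sigma$. By Theorem 2.2 it is stable under $\{t,\cdot\}=\pm\partial/\partial\zeta_1$. Differentiating $\sigma$ repeatedly puts a unit in $\mathfrak P$, a contradiction. ∎

## 3. Universal ghost tasking

### 3.1 From systems to scalar equations

We first decouple the system, using the usual dimension count for the Ore condition.

**Lemma 3.1.** *Let $R\in D^{q\times p}$ have full row rank, and let $d\ge1$. There are nonzero $a_1,\dots,a_q\in D$ with $e_ia_i\in RD^p$ and the following bounds.*

1. *If $D=A_n$ and $R$ has degree at most $d$, then $\deg a_i\le2nqd$.*
2. *If $D=\mathcal M\langle\partial\rangle$ and $R$ has order at most $d$, then $\operatorname{ord}a_i\le nqd$.*

*Proof.* Choose a $q\times q$ submatrix $R'$ of rank $q$. It is injective on $D^q$. Let $F_l$ be the space of operators of degree at most $l$ in case 1, and of order at most $l$ in case 2. Its dimension as a right vector space is $\binom{l+\nu}{\nu}$, with $\nu=2n$ over $k$ in case 1 and $\nu=n$ over $\mathcal M$ in case 2. For $l=\nu qd-d$,
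$$\frac{\dim F_l}{\dim F_{l+d}}=\prod_{j=1}^{\nu}\Big(1-\frac d{\nu qd+j}\Big)>\Big(1-\frac1{\nu q}\Big)^{\nu}\ge1-\frac1q .$$
So the map $F_l^q\to F_{l+d}^{q-1}$ that sends $u$ to $R'u$ with its $i$-th entry deleted has a nonzero kernel element $u$. Then $R'u=e_ia_i$ with $a_i\in F_{l+d}$, and $a_i\ne0$ by injectivity. ∎

For $f\in D$ write
$$\Lambda(f)=(1,f,f^2,\dots,f^{q-1})^T .$$
An operator $a$ is *noncharacteristic* for $t\in\mathcal O$ if $\sigma(a)(\partial_1(t),\dots,\partial_n(t))$ is a unit of $\mathcal O$.

**Lemma 3.2.** *Let $\mathcal O$ be Noetherian, and let $t\in\mathcal O$ be such that some $\partial_j(t)$ is a unit. Let $L\ge1$. Suppose that $e_ia_i\in RD^p$ for $i=1,\dots,q$, where each $a_i$ has order at most $L$ and is noncharacteristic for $t$. Take $\Lambda=\Lambda(t^L)$, and give $C$ the quotient filtration from $D^q$.*

*Then $G=\operatorname{gr}C$ is annihilated by $\prod_i\sigma(a_i)$ and satisfies $Gt=G$. In particular, $\Lambda$ is valid if $\mathcal O$ is local and $t$ lies in its maximal ideal.*

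*Proof.* We may assume that $\partial_1(t)$ is a unit. Replace $\partial_1$ by $\tilde\partial_1=\partial_1(t)^{-1}\partial_1$, and $\partial_j$ by $\partial_j-\partial_j(t)\tilde\partial_1$ for $j>1$. These derivations are dual to $t,x_2,\dots,x_n$, so they commute, and they generate the same filtered ring. We are now in the setting of Lemma 2.3.

Let $z_i\in C$ be the class of $e_i$. Then
$$z_ia_i=0,\qquad\sum_{i=1}^qz_it^{(i-1)L}=0. \tag{1}$$
The first relations show that $\prod_i\sigma(a_i)$ annihilates $G$. For $z\in C$ define $v(z)=\sup\{j:z\in Ct^j\}$. We make two observations.

First, $v(zt)=v(z)+1$. To see this, suppose $yt=0$. The identity $\partial_1^jt^j=\prod_{i=1}^j(t\partial_1+i)$ gives $y\partial_1^jt^j=j!\,y$, so $v(y)=\infty$. Now if $zt=z't^{j+1}$, we may take $y=z-z't^j$ and obtain $v(z)\ge j$. The other inequality is clear.

Second, either $v(z_i)<L$ or $v(z_i)=\infty$. Let $r\le L$ be the order of $a_i$, and let the unit $u$ be its coefficient of $\partial_1^r$. For $j\ge L$, Leibniz' rule gives
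$$t^ja_i\equiv(-1)^r\frac{j!}{(j-r)!}\,t^{j-r}u\pmod{Dt^{j-r+1}}.$$
If $z_i=yt^j$, it follows that
$$0=z_ia_it^r\equiv(-1)^r\frac{j!}{(j-r)!}\,z_iu\pmod{Ct^{j+1}},$$
so $z_i\in Ct^{j+1}$. Induction on $j$ proves the observation.

The value of $v$ on the $i$-th term of the sum in (1) is therefore infinite or lies in $[(i-1)L,iL)$. These intervals are disjoint, and a vanishing sum cannot have a unique term of least finite value. Hence all $z_i$ lie in $\bigcap_jCt^j$. This intersection is a submodule, because $Ct^{j+1}\partial_1\subseteq Ct^j$ and $t$ commutes with $D'$. Thus $C=Ct$, and Lemma 2.3 gives $G=Gt$. In the local case, Nakayama's lemma shows that each graded piece of $G$ is zero. ∎

### 3.2 Foundations of universal ghost tasking

**Theorem 3.3 (Universal ghost tasking).** *Let $n,q,d\ge1$ and $\kappa=2nq^2d+1$.*

1. *(Polynomial coefficients.) Put*
$$f=\Big(\sum_{j=1}^n\Big[x_j+(\partial_j+x_j^{\kappa})^{\kappa^{2j-2}}\Big]\Big)^{\kappa^{2n}} .$$
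*The column $\Lambda(f)$ is valid for every full row-rank $R\in A_n^{q\times p}$ of degree at most $d$, for every $p$.*

2. *(Rational coefficients.) Put*
$$f=(x_1^\kappa+\dots+x_n^\kappa-1)^\kappa .$$
*The column $\Lambda(f)$ is valid for every full row-rank $R\in B_n^{q\times p}$ of degree at most $d$, for every $p$.*

3. *(Meromorphic coefficients.) Let $R\in\mathcal M\langle\partial\rangle^{q\times p}$ have full row rank and order at most $d$. For almost every point $b\in\Omega$ and covector $\omega$, the column $\Lambda(f)$ with $f=(\omega\cdot(x-b))^{nqd}$ is valid for $R$.*

*In each case the embedded system has one ghost task, is stably free, and is parametrizable over every left $D$-module.*

*Proof.* The last sentence follows from Lemma 2.1.

*Part 1.* Put
$$\tau_j=\partial_j+x_j^\kappa,\qquad y_j=x_j+\tau_j^{\kappa^{2j-2}} .$$
The $y_j$ commute, the $\tau_j$ commute, and $[\tau_i,y_j]=\delta_{ij}$. The substitution is inverted by
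$$x_j=y_j-\tau_j^{\kappa^{2j-2}},\qquad\partial_j=\tau_j-x_j^\kappa ,$$
so $A_n=k[y]\langle\tau\rangle$. We filter by the order in $\tau$ and write $\zeta_j=\sigma(\tau_j)$. Then
$$\sigma(x_j)=-\zeta_j^{\kappa^{2j-2}},\qquad\sigma(\partial_j)=\pm\zeta_j^{\kappa^{2j-1}} .$$
The monomial $\partial^\beta x^\alpha$ thus has a monomial in $\zeta$ as its symbol, up to sign, and its order is
$$\sum_{j=1}^n(\alpha_j+\kappa\beta_j)\,\kappa^{2j-2}. \tag{2}$$
If all exponents are less than $\kappa$, they are the digits of (2) in base $\kappa$. Distinct monomials of this kind have distinct orders, all less than $\kappa^{2n}$.

It follows that every nonzero operator of degree less than $\kappa$ has order less than $\kappa^{2n}$ and a symbol $c\,\zeta^\gamma$ with $c\in k^\times$. Each such operator is noncharacteristic for $t=y_1+\dots+y_n$. This applies to the operators $a_i$ of Lemma 3.1. Since $f=t^{\kappa^{2n}}$, Lemma 3.2 shows that $G=\operatorname{gr}C$ is annihilated by a monomial in $\zeta$ and that $Gt=G$. By the determinant trick, $G$ is also annihilated by an element $F=1-tg$ with $g\in k[y,\zeta]$.

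Suppose $G\ne0$, and let $\mathfrak P$ be a minimal prime over $J(C)$. It contains $F$ and some $\zeta_j$. By Theorem 2.2 it is stable under $\{\zeta_j,\cdot\}=\pm\partial/\partial y_j$. Taylor's formula gives
$$F(y_1,\dots,y_j-t,\dots,y_n,\zeta)=\sum_{l\ge0}\frac{(-t)^l}{l!}\,\frac{\partial^lF}{\partial y_j^l}\in\mathfrak P .$$
The substitution on the left sends $t$ to $0$, so the left side equals $1$. This contradiction proves $C=0$.

*Part 2.* Clearing denominators on the right does not change $RB_n^p$. So we may assume that $R$ is a matrix over $A_n$ of degree at most $d$. Take the $a_i$ from Lemma 3.1(1), and use the usual order filtration. The product
$$\sigma=\prod_i\sigma(a_i)=\sum_{\alpha,\beta}c_{\alpha\beta}\,x^\alpha\zeta^\beta$$
is nonzero, is homogeneous of some degree $r$ in $\zeta$, and has total degree at most $\kappa-1$.

Let $t=\sum_jx_j^\kappa-1$, and let $Y$ be its zero set in $(\bar k^\times)^n$. We claim that $\sigma(x,dt)$ does not vanish identically on $Y$. We have
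$$\kappa^{-r}\sigma(x,dt)=\sum_\gamma x^\gamma s_\gamma(x_1^\kappa,\dots,x_n^\kappa),\qquad s_\gamma(u)=\sum_{\alpha-\beta=\gamma}c_{\alpha\beta}\,u^\beta .$$
The exponents that occur satisfy $-r\le\gamma_j\le\kappa-1-r$, so distinct $\gamma$ remain distinct modulo $\kappa$. The set $Y$ is invariant under multiplying each coordinate by a $\kappa$-th root of unity. If the sum vanished on $Y$, independence of characters would make each summand vanish there. Each $s_\gamma$ would then vanish on a dense subset of the hyperplane $\sum_ju_j=1$. Being homogeneous, it would be zero. This contradicts $\sigma\ne0$ and proves the claim.

Choose $b\in Y$ with $\sigma(b,dt(b))\ne0$. Let $\mathcal O\subset k(x)$ be the local ring of functions regular at $b$. Lemma 3.2 applies with $L=\kappa$ and gives a right inverse of $P$ over $\mathcal O\langle\partial\rangle\subset B_n$.

*Part 3.* Write $Ru_i=e_ia_i$ as in Lemma 3.1(2). For almost every $(b,\omega)$, we have $\omega\neq0$, the coefficients of $R$, $u_i$ and $a_i$ are analytic at $b$, and all $\sigma(a_i)(b,\omega)$ are nonzero. Apply Lemma 3.2 to the ring of analytic germs at $b$, with $t=\omega\cdot(x-b)$ and $L=nqd$. This gives a right inverse $S=\sum_\beta\partial^\beta S_\beta$ near $b$.

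The equation $\sum_\beta(P\partial^\beta)S_\beta=\mathbb I_q$ is a finite linear algebraic system over $\mathcal M$ for the entries of the $S_\beta$. It has a solution in the field of meromorphic germs at $b$, hence also in the subfield $\mathcal M$. ∎

### 3.3 Sampled ghost columns

In parts 2 and 3 the column has order zero, but the right inverse may have poles. Under a condition on the symbol, poles can be avoided while keeping order zero.

Let $W\subseteq\mathbb R^n\times\mathbb R^s$ be open. Let $R^\phi$ be a $q\times p$ matrix of differential operators in $x$ whose coefficients are real analytic in $(x,\phi)\in W$.

**Definition 3.1.** The system is *nondegenerate* at $b\in W$ if there are positive integer weights $w$ and integers $\mu_i,\nu_j$ such that:

- near $b$, the entry $R^\phi_{ij}$ has weighted order at most $\nu_j-\mu_i$;
- the matrix of symbols of weighted degrees $\nu_j-\mu_i$ has a $q\times q$ minor $\delta$ for which $\delta(b,\zeta)$ is not the zero polynomial in $\zeta$.

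The shifts are those of Douglis and Nirenberg [15], but only one noncharacteristic direction is required at each point. Elliptic systems are nondegenerate. So is every system $\partial_1^r\mathbb I_q+(\text{terms of lower order in }\partial_1)$, as one sees by taking $w_1$ large.

Fix $b\in W$, and let $\mathcal O$ be the ring of analytic germs at $b$. Let $\mathcal A=\mathcal O[\lambda]$ be the polynomial ring in indeterminates $\lambda_{i,\gamma}$, where $1\le i\le q$ and $\gamma\in\mathbb N_0^n$. Extend the derivations by $\partial^\beta(\lambda_{i,\gamma})=\lambda_{i,\gamma+\beta}$. For the formal column $\Lambda=(\lambda_{1,0},\dots,\lambda_{q,0})^T$, define the ideal
$$I=\{g\in\mathcal A: PS=g\,\mathbb I_q\text{ for some matrix }S\text{ over }\mathcal A\langle\partial\rangle\}.$$
It is homogeneous in $\lambda$, because the derivations preserve degree and each column of $P$ is homogeneous.

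We will use a theorem of Gilmer and Heinzer [16]: a polynomial ring in infinitely many variables over a Noetherian ring becomes Noetherian after inverting all polynomials whose coefficients generate the unit ideal.

**Lemma 3.4.** *Suppose the system is nondegenerate at $b$. For each $c$ there are finitely many homogeneous $g_l\in I$ such that the common complex zero set of the polynomials $g_l(b,\cdot)$ is empty or has codimension at least $c$.*

*Proof.* Let $\mathfrak p$ be a prime of $\mathbb R[\lambda_{i,\gamma}:|\gamma|\le\rho]$ for some $\rho$, and put
$$\mathfrak P=\{g\in\mathcal A:g(b,\cdot)\in\mathfrak p\,\mathbb R[\lambda]\}.$$
We first show that $I\not\subseteq\mathfrak P$. The local ring $\mathcal A_{\mathfrak P}$ is Noetherian, by the theorem just quoted applied to the variables with $|\gamma|>\rho$. The derivations extend to it. We work over $D=\mathcal A_{\mathfrak P}\langle\partial\rangle$ with the filtration of weight $w$.

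Filter $N$ by placing $e_i$ in degree $\mu_i$. Then $\operatorname{gr}N$ is a quotient of the cokernel of the symbol matrix, so $\delta$ annihilates it. Let $N_0\subseteq N$ be the cyclic submodule generated by $\Lambda$. The induced filtration shows that $\delta\in J(N_0)$. Computing $J(N_0)$ from the cyclic filtration instead, we obtain $a=\sum_\beta\partial^\beta a_\beta\in D$ and $u\in D^p$ with
$$\Lambda a=Ru,\qquad\sigma(a)\text{ a power of }\delta. \tag{3}$$
Since $\delta(b,\cdot)\ne0$, some coefficient $a_\alpha$ of top weight is a unit. Since the weights are positive, $a_\beta=0$ whenever $\beta\ge\alpha$ componentwise and $\beta\ne\alpha$.

Let $\vartheta=\partial/\partial\lambda_{i,\alpha}$ act on operators through their coefficients. The coefficients of $R\partial^\beta$ lie in $\mathcal O$, so $\vartheta(Ru)=R\,\vartheta(u)$. On the other hand,
$$\Lambda\partial^\beta=\sum_{j=1}^q\sum_{\gamma\le\beta}(-1)^{|\gamma|}\binom\beta\gamma e_j\,\partial^{\beta-\gamma}\lambda_{j,\gamma}.$$
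Applying $\vartheta$ to (3) therefore gives
$$(-1)^{|\alpha|}e_i\,a_\alpha+\Lambda\,\vartheta(a)=R\,\vartheta(u).$$
Hence every $e_i$ lies in $PD^{p+1}$, and $P$ has a right inverse over $D$. A common denominator of its coefficients lies in $I\setminus\mathfrak P$.

We now build the family $g_l$, starting from the empty family. The polynomials $g_l(b,\cdot)$ chosen so far involve finitely many variables. If they generate a proper ideal, then for each of its finitely many minimal primes $\mathfrak p$ we add a homogeneous element of $I\setminus\mathfrak P$. This raises the height of the ideal or makes it the unit ideal. At most $c$ rounds are needed. ∎

**Theorem 3.5 (Sampled ghost tasking).** *Let $R^\phi$ be nondegenerate at every point of $W$.*

1. *Let the entries of $\Lambda(x)$ be independent sample paths of $\mathcal{GP}(0,e^{-|x-x'|^2/2})$. With probability one, on every relatively compact open subset $X$ of $W$, the matrix $(R^\phi,-\Lambda)$ has a right inverse whose coefficients are analytic in $(x,\phi)\in X$.*
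2. *For each such $X$ and all sufficiently large $\rho$, almost every column of polynomials in $x$ of degree at most $\rho$ has the same property on $X$.*
3. *With probability one, the sample in part 1 works simultaneously for all $R\in A_n^{q\times p}$ over $\mathbb R$, for all $p$ and all degrees. That is, $(R,-\Lambda)$ has an analytic right inverse on every bounded open set on whose closure $R$ is nondegenerate.*

*Proof.* Fix $b\in W$ and apply Lemma 3.4 with $c=n+s+1$. The identities $PS_l=g_l\mathbb I_q$ hold over a neighbourhood $U$ of $b$. Let $\rho$ be any integer such that the $g_l$ involve only $\lambda_{i,\gamma}$ with $|\gamma|\le\rho$. For $b'\in U$, let $Z_{b'}$ be the common complex zero set of the $g_l(b',\cdot)$ in these variables.

After shrinking $U$, every $Z_{b'}$ is empty or has codimension at least $c$. Indeed, if $Z_b$ is empty, then some $g_l$ has degree zero and is nonzero at $b$. Otherwise $Z_b$ is a cone, and some $c$-dimensional linear subspace meets it only at the origin. The unit sphere of this subspace is compact, so it also avoids the nearby cones $Z_{b'}$, which gives the bound. The same $U$ serves all larger $\rho$.

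Let $V$ be the space of real polynomial columns of degree at most $\rho$, and fix an analytic column $\Lambda_0$ on $\mathbb R^n$. Writing $j^\rho$ for the derivatives up to order $\rho$, consider
$$Y=\{(x,\phi,\pi)\in U\times V:\ j^\rho(\Lambda_0+\pi)(x)\in Z_{(x,\phi)}\}.$$
For fixed $x$, the map $\pi\mapsto j^\rho(\Lambda_0+\pi)(x)$ is an affine bijection. So the fibres of $Y$ over $U$ have dimension at most $\dim V-c$. The real analytic set $Y$ is a countable union of submanifolds, each of dimension at most $n+s+\dim V-c<\dim V$. Its projection to $V$ is therefore a null set.

For $\pi$ outside this null set, substitute the derivatives of $\Lambda_0+\pi$ for the $\lambda_{i,\gamma}$. At each point of $U$ some $g_l$ is then nonzero, and $S_lg_l^{-1}$ is an analytic right inverse near that point.

The process in part 1 can be written as
$$\Lambda_i(x)=e^{-|x|^2/2}\sum_\gamma c_{i,\gamma}\frac{x^\gamma}{\sqrt{\gamma!}}$$
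with independent standard normal $c_{i,\gamma}$. The series is almost surely entire. The prefactor is a unit and does not affect validity. Conditionally on the $c_{i,\gamma}$ with $|\gamma|>\rho$, the remaining part of the series has a density on $V$. So almost surely there is a local right inverse at every point of $U$. Countably many such $U$ cover $W$. For part 2, cover $\overline X$ by finitely many $U$ and take $\Lambda_0=0$.

For part 3, fix $p$, a degree bound and the data $w,\mu,\nu$. The matrices obeying these bounds form a finite-dimensional vector space, which we use as parameter space. The second condition of Definition 3.1 defines an open set $W$ of pairs $(x,R)$. There are countably many such families, so the local conclusion holds almost surely for all of them.

It remains to glue. By compactness, the local right inverses on $X$ can be taken to have a common bound on their order. With this bound, $PS=\mathbb I_q$ is a locally solvable linear algebraic system with analytic coefficients on $X$. The solutions of the homogeneous system form a coherent sheaf. Coherent analytic sheaves on a real analytic manifold have vanishing first cohomology [17, 18], so there is a solution on all of $X$. ∎

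### 3.4 Properties of universal ghost tasking

**A uniform form of Stafford's conjecture.** Apply Theorem 3.3 with $q=2$ to $R=a\,\mathbb I_2$, where $a\ne0$. Multiplying $PS=\mathbb I_2$ on the left by the row $(-f,1)$ gives
$$aD+faD=D. \tag{4}$$
For $D=A_n$, the single element $f$ of part 1 satisfies (4) for all nonzero $a$ of degree at most $d$.

**The hypotheses are needed.** For $q\ge2$, no column $\Lambda$ over $A_n$ or $B_n$ is valid in all degrees. To see this, choose a nonzero row $u$ over $A_n$ with $u\Lambda=0$. Choose a polynomial $g$ with $\psi=u^*g\ne0$, where $*$ denotes the formal adjoint. For $R=\partial_1^d\mathbb I_q$ with $d$ large we have $P^*\psi=0$, which excludes a right inverse.

Nondegeneracy cannot be dropped from Theorem 3.5 either. Take $R=x_1\mathbb I_q$ and any $\Lambda$ of order zero. A right inverse without poles forces $\Lambda(x)$ to be surjective where $x_1=0$, so $q$ columns are needed.

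**Systems of bounded corank.** The universal construction extends to rank-deficient systems, with an exact count.

**Proposition 3.6.** *Let $0\le c<q$ and $d\ge1$. There is a matrix $\Lambda\in A_n^{q\times(c+1)}$ that is valid for every $R\in A_n^{q\times p}$ of degree at most $d$ and rank at least $q-c$. No matrix with at most $c$ columns makes $E$ projective for all such $R$.*

*Proof.* Let $\Lambda_d$ be the column of Theorem 3.3(1). We claim that appending it to $R$ raises the rank whenever that rank is less than $q$. Let $V$ be the column span of $R$ over the skew field. Choose unit columns $e_j$, $j\in J$, that form a basis modulo $V$. Theorem 3.3 applies to $R$ enlarged by the columns $e_jx_1$. If $\Lambda_d\in V$, then for $i\in J$ we get
$$e_i\equiv\sum_{j\in J}e_jx_1u_j\pmod V$$
with $u_j\in A_n$. Then $x_1u_i=1$, which is impossible.

Now append $c+1$ columns in turn, each time replacing $d$ by a bound for $d$ and the degrees of the columns already appended. These columns do not depend on $R$. After $c$ steps the rank is $q$, and the last step gives a right inverse.

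Conversely, let $\Lambda$ have at most $c$ columns. Choose $q-c$ unit columns $e_j$ that are independent modulo its span, and let $R$ have the columns $e_jx_1$. As above, the class of $e_j$ in $C$ is nonzero. It is killed by $x_1$, so $C$ is not projective. By Lemma 2.1, neither is $E$. ∎

**Parameters and latent functions.** For inverse problems, the kernel should depend regularly on the parameters.

**Corollary 3.7.** *Let $R^\phi$ be a real $q\times p$ matrix over $A_n$ of degree at most $d$ that depends polynomially on $\phi\in\mathbb R^s$. Let $\Phi\ne\emptyset$ be the set on which it has full row rank, and put $P^\phi=(R^\phi,-\Lambda_d)$. There are a real polynomial $\Delta$ without zeros on $\Phi$ and matrices $S^\phi,Q^\phi$ over $A_n[\phi,\Delta^{-1}]$ such that:*

1. *$P^\phi S^\phi=\mathbb I_q$;*
2. *$Q^\phi$ has $p-q+2$ columns, and $\operatorname{im}_{\mathcal F}Q^\phi=\ker_{\mathcal F}P^\phi$ for every $\phi\in\Phi$ and every left $A_n$-module $\mathcal F$.*

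*Proof.* The proof of Lemma 3.1 uses only that some $q\times q$ submatrix is injective on $F_l^q$, where $l=2nqd-d$. Its conclusion says that $N$ is torsion. So this injectivity is equivalent to full row rank, over $\mathbb R$ or $\mathbb C$. Let $\Delta$ be the sum of the squares of the maximal minors of these finitely many linear maps $F_l^q\to F_{l+d}^q$. Then $\Delta>0$ on $\Phi$, and $R^\phi$ has full row rank for every complex $\phi$ with $\Delta(\phi)\ne0$.

Consider the cokernel of $P^\phi$ over $\mathbb C\otimes A_n[\phi,\Delta^{-1}]$. If it were nonzero, it would have a simple quotient. This quotient has countable dimension over $\mathbb C$. By Dixmier's form of Schur's lemma, the central variables $\phi$ act on it by scalars $\phi_0$, and $\Delta(\phi_0)\ne0$. It would then be a quotient of the cokernel of $P^{\phi_0}$, which is zero by Theorem 3.3. So a right inverse exists, and we take its real part as $S^\phi$.

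The idempotents $\Pi=S^\phi P^\phi$, for $\phi\in\Phi$, have size $p+1$, rank $q$ and bounded degree. Proposition 3.6 gives one matrix $\Gamma$ with $p-q+2$ columns such that $\mathbb I=\Pi U+\Gamma V$ is solvable for every $\phi\in\Phi$. Put $Q^\phi=(\mathbb I-\Pi)\Gamma$. Then $P^\phi Q^\phi=0$, and $P^\phi\eta=0$ implies $\eta=(\mathbb I-\Pi)\eta=Q^\phi V\eta$. ∎

In particular, one ghost task and two latent functions cover all nonsingular square systems of a given size and degree.

**A single system of arbitrary rank.** If $\Lambda$ may depend on $R$, no rank hypothesis is needed. The following count combines cyclicity of torsion modules with the splitting of free summands, which for $A_n$ is due to Stafford [3, Theorem 3.3].

**Proposition 3.8.** *Let $D$ be $A_n$, $B_n$ or $\mathcal M\langle\partial\rangle$, and let $R\in D^{q\times p}$ be arbitrary. The least number of columns of a matrix $\Lambda$ that makes $E$ projective is $\min(\operatorname{pd}_DM,2)$.*

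*Proof.* By Theorem 3.3, finitely generated torsion right modules are cyclic. By Lemma 2.1, we must make $C$ projective, and $C$ is $N$ modulo the classes of the columns of $\Lambda$.

A finitely generated module of rank at least two has a homomorphism to $D^2$ whose image has rank two. This image contains $e_1a$ and $e_2a$ for some $a\ne0$. By (4), composing with a suitable row $(-f,1)$ gives a surjection onto $D$, which splits. Repeating this yields $N\cong D^c\oplus N'$ with $N'$ of rank at most one. The quotient of $N'$ by a suitable cyclic submodule is torsion, so $N'$ has two generators. Their lifts form a matrix $\Lambda$ with $C\cong D^c$. Thus two columns always suffice.

If $\operatorname{pd}M\le1$, then $D^{1\times q}R$ is projective. So the left kernel of $R$ equals $D^{1\times q}(\mathbb I-\Pi)$ for an idempotent $\Pi$. We have $\Pi R=R$ and $\operatorname{rank}\Pi=\operatorname{rank}R$. Hence
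$$N\cong(\mathbb I-\Pi)D^q\oplus(\Pi D^q/RD^p)$$
is the sum of a projective module and a torsion module, and one column suffices.

Conversely, suppose one column makes $E$ projective. Then $M=E/Dz$, where $z$ is the class of the ghost task. Since $E$ is torsion-free, $Dz$ is free, and so $\operatorname{pd}M\le1$. Finally, no column is needed exactly when $M$ is projective. ∎

For instance, the gradient in $n\ge2$ variables has $\operatorname{pd}M=n$ by the Koszul resolution. It needs exactly two ghost tasks.

## 4. Examples

The following are exact calculations for the three systems studied in [1].

### 4.1 Example 1: Tripendulum

Here $R=(a\,\mathbb I_3,\,-\ell^{-1}(1,1,1)^T)$ with $a=\partial_t^2+g/\ell$. The column $(-1,-\partial_t,-t)^T$ of [1] has an exceptional parameter value, although it lies outside the range used there. At $g=0$, the vector $\psi=(1-t,\,t-2,\,1)^T$ satisfies $P^*\psi=0$.

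Lemma 3.2 suggests the order-zero column $\Lambda=(0,1,t^2)^T$. With it,
$$C\cong D/(aD+t^2aD).$$
Put $u=2t\partial_t+1$. The identities
$$at^2-t^2a=2u,\qquad au-ua=4\partial_t^2,\qquad 2\partial_t^2t-u\partial_t=3\partial_t,\qquad 2\partial_tt-u=1$$
show in turn that $u$, $\partial_t^2$, $\partial_t$ and $1$ lie in $aD+t^2aD$. So this column is valid for all $g$ and all $\ell\ne0$.

### 4.2 Example 2: Coupled transport

The transport system of [1] has the form $\partial_t\mathbb I_2+A^\alpha(x)\partial_x$. Any system $\partial_t\mathbb I_q+\mathcal L^\phi(t,x,\partial_x)$ with analytic coefficients is nondegenerate everywhere. Theorem 3.5 therefore gives one undifferentiated ghost task for any number of species, with arbitrary analytic velocities, couplings and diffusion terms.

### 4.3 Example 3: Anisotropic Magnetostatics

Consider $\nabla\times(\nu\nabla\times A)=(J_x,0,0)^T$, with a diagonal reluctivity $\nu=\operatorname{diag}(\nu_x,\nu_y,\nu_z)$ that is analytic in position and parameters. Take row shifts $0$ and column shifts $(2,2,2,0)$. At $\zeta=(1,0,0)$ the symbol matrix is
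$$\begin{pmatrix}0&0&0&-1\\0&-\nu_z&0&0\\0&0&-\nu_y&0\end{pmatrix}.$$
The system is thus nondegenerate wherever $\nu_y\nu_z\ne0$. On relatively compact subsets of this region, a sampled column almost surely gives a parametrization of all smooth solutions of the embedded system.

## 5. Discussion and Qualitative Comparison

### 5.1 Practical considerations and limitations

The column of Theorem 3.3(1) has degree $(q-1)\kappa^{4n-1}$, and that of part 2 has degree $(q-1)\kappa^2$. Both are polynomial in $q$ and $d$ for fixed $n$, but they are large, and we do not claim that they are optimal. A particular family may admit a much smaller column, as in Example 1.

The theorems remove the search for $\Lambda$. The right inverse must still be computed, and we give no bound on its order. We have not tested numerical performance. As in [1], an implementation can constrain the ghost task only at finitely many points. The proof of Theorem 3.5 uses that analytic germs form a Noetherian ring, and it does not cover general smooth coefficients.

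### 5.2 Qualitative method comparison

| Result | Systems | Ghost tasks | $\Lambda$ depends on |
|---|---|---|---|
| Raissi et al. [4] | all | $q$ | $q$ |
| Moser et al. [1] | full row rank | at most 2 | $R$ |
| Consequence of [2] | full row rank, polynomial or rational | 1 | $R$ |
| Theorem 3.3(1, 2) | full row rank, polynomial or rational | 1 | $n,q,d$ |
| Theorem 3.5(1) | nondegenerate analytic family | 1 | $n,q$ and a random draw |
| Proposition 3.6 | polynomial, corank at most $c$ | $c+1$ | $n,q,d,c$ |
| Proposition 3.8 | any rank | $\min(\operatorname{pd}M,2)$ | $R$ |

## 6. Conclusion

The construction of Raissi et al. uses a coupling matrix that is independent of the system, at the cost of one task per equation. Ghost tasking uses fewer tasks, with a coupling fitted to the system. We have shown that one ghost task suffices even when its column is fixed in advance. The column is given by a formula for full row-rank polynomial and rational systems of bounded degree, and by a random draw for nondegenerate analytic families. The smallest possible degree of a universal column remains open.
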